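\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf On an Elementary Proof of Local Stability\\ for Feedback Speed Control in Planar Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the speed feedback of Li, Liu, and Halder, which keeps a unicycle abreast of its leader. We derive their three stability results from one completion of a square, with no invariance principle and no perturbation theory. The Lyapunov function is their energy evaluated at a sheared point. We assume that the distance potential has a single critical point, and let the leader's speed vary arbitrarily between positive bounds. When the leader's steering is known, we obtain asymptotic stability with the whole region of attraction claimed originally. When it is unknown but small, we obtain input-to-state stability on compact subsets of that region. If, moreover, the minimum of the potential is nondegenerate and the leader's controls have a common period, a locally unique, exponentially stable periodic orbit results. Examples show that these restrictions cannot simply be dropped.
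\end{abstract}

\section{Introduction} \label{sec:intro}

Two animals or vehicles that travel side by side cannot hold their formation through a turn by steering alone, since the outer one has farther to go. Li, Liu, and Halder~\cite{LLH} address this by adding a speed feedback to constant bearing steering~\cite{GJK}. Their main result is that the abreast formation is asymptotically stable. For a follower that does not know the leader's steering, they add input-to-state stability (ISS) and convergence to a periodic orbit under periodic steering~\cite[Props.~3.1--3.3]{LLH}.

The analysis in~\cite{LLH} starts from an energy whose derivative is only semidefinite. It then calls on three general results: LaSalle's principle, the Lyapunov criterion for ISS, and a theorem on periodic perturbations~\cite[Theorems 4.4, 4.19, 10.3]{Khalil}. The first and third concern an autonomous nominal system, so they cover only a constant leader speed. The second requires a strict decrease, which this energy lacks. We know of no other proof for this control law.

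A classical remedy, going back to Chetaev, is to add a small cross term to the energy. Strict Lyapunov functions of this kind are widely used for damped oscillators~\cite{MM, BBJ, HB} and in tracking by mobile robots~\cite{MLP, XSC}. In this paper we keep the energy as it is and shear its argument. To first order this is the deformed energy used in~\cite{BBJ}, the closest construction known to us, and it resembles the look-ahead point of accelerated gradient methods~\cite{MJ}. Its advantage is that positivity needs no proof and the derivative is exactly a negative combination of two squares.

\smallskip
Our contributions are listed below. They assume a leader speed that varies between positive bounds and a distance potential with a single critical point.

(1) We prove the main result of~\cite{LLH}, with its full region of attraction, from one algebraic identity and compactness (Prop.~\ref{prop:1}).

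(2) The same identity gives ISS for small inputs on compact subsets of that region (Prop.~\ref{prop:2}). It also gives the periodic orbit, for small steering, a nondegenerate potential, and leader controls of a common period (Prop.~\ref{prop:3}). No stability theorem is quoted in these proofs.

(3) Several of these conditions are absent from the statements in~\cite{LLH}. We show by example that the statements are false without them.

(4) As a by-product, local asymptotic stability under known steering extends to the full shape dynamics for every positive steering gain (Prop.~\ref{prop:4}).

\smallskip
Sec.~\ref{sec:problem} recalls the model, and Sec.~\ref{sec:analysis} contains the proofs. The examples and the extension appear in Secs.~\ref{sec:examples} and~\ref{sec:full}, and Sec.~\ref{sec:conclusion} closes the paper.

\section{Problem Formulation} \label{sec:problem}

\subsection{Agent Model and Shape Dynamics}
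The leader ($i=1$) and the follower ($i=2$) are planar unicycles with speeds $v_i$ and turning rates $u_i$. Let $\rho>0$ be their distance, and $\alpha_i$ the angle from the heading of agent $i$ to its line of sight to the other agent. The model of~\cite{LLH} is
\begin{align} \label{eq:shape}
\begin{split}
\dot\rho &= -v_1\cos\alpha_1 - v_2\cos\alpha_2,\\
\dot\alpha_i &= -u_i + \tfrac{1}{\rho}(v_1\sin\alpha_1+v_2\sin\alpha_2),\quad i=1,2.
\end{split}
\end{align}

\begin{assumption} \label{as:leader}
The leader's controls are measurable, with $|u_1(t)|\le k_u$ and $v_1(t)\in I:=[v_{\min},v_{\max}]$, where $v_{\min}>0$.
\end{assumption}

Time derivatives are understood almost everywhere.

\subsection{Control Laws}
The follower steers by the constant bearing law
\begin{equation} \label{eq:u2}
u_2=-\mu_2\cos\alpha_2+\tfrac{1}{\rho}(v_1\sin\alpha_1+v_2\sin\alpha_2)
\end{equation}
with $\mu_2>0$, which makes the manifold $\alpha_2=\frac{\pi}{2}$ invariant. Its speed is given by one of the two laws
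\begin{align}
v_2&=-v_1\sin\alpha_1+\rho\,(u_1-\mu_1\cos\alpha_1+v_1f(\rho)), \label{eq:known}\\
v_2&=-v_1\sin\alpha_1+\rho\,(-\mu_1\cos\alpha_1+v_1f(\rho)), \label{eq:unknown}
\end{align}
according to whether it knows $u_1$. Here $\mu_1>0$ and $f=g'$. The potential $g\in C^2(0,\infty)$ vanishes at the desired distance $\rho_0$, is positive elsewhere, and tends to $\infty$ as $\rho\to0$ and as $\rho\to\infty$.

\begin{assumption} \label{as:f}
The only zero of $f$ is $\rho_0$.
\end{assumption}

Assumption~\ref{as:f} is not listed in~\cite{LLH}, but is used there in the proof of Prop.~3.1. Both assumptions are in force unless stated otherwise.

\subsection{Stability Problem}
The results of~\cite{LLH} concern the reduced dynamics on $\alpha_2=\frac{\pi}{2}$. Put $\theta=\alpha_1+\frac{\pi}{2}$, taken in $[-\pi,\pi]$, and $z=(\rho,\theta)$. The abreast formation is $z^*=(\rho_0,0)$, and the reduced closed loop is
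\begin{equation} \label{eq:loop}
\dot z=F(z,v_1)+w,\quad
F(z,v)=\begin{bmatrix}-v\sin\theta\\ vf(\rho)-\mu_1\sin\theta\end{bmatrix},
\end{equation}
where $w=0$ under~\eqref{eq:known} and $w=(0,-u_1)$ under~\eqref{eq:unknown}. The energy of~\cite{LLH} and its sublevel sets are
\begin{equation*}
V(\rho,\theta)=g(\rho)+1-\cos\theta,\qquad K_c=\{V\le c\}.
\end{equation*}
For $0<c<2$, the set $K_c$ is a compact neighborhood of $z^*$ in $(0,\infty)\times(-\pi,\pi)$, and it shrinks to $z^*$ as $c\to0$.

\section{Stability Analysis} \label{sec:analysis}

All three proofs rest on the identity
\begin{align} \label{eq:square}
\begin{split}
&(q,\;s-\eps q)\cdot(-vs,\;vq-ms)\\
&\qquad=-m\left(s-\tfrac{\eps}{2}q\right)^2-\eps\left(v-\tfrac{\eps m}{4}\right)q^2,
\end{split}
\end{align}
both sides of which expand to $-ms^2+\eps msq-\eps vq^2$. If $v\in I$, $m=\mu_1+O(\eps)$, and $\eps>0$ is small, then $0<m<4v/\eps$. In that case~\eqref{eq:square} is negative unless $s=q=0$.

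\begin{proposition} \label{prop:1}
Under the speed law~\eqref{eq:known}, the equilibrium $z^*$ of~\eqref{eq:loop} is asymptotically stable, and it attracts every solution with $V(z(0))<2$.
\end{proposition}

\begin{proof}
Since $\dot V=-\mu_1\sin^2\theta\le0$, each $K_c$ with $0<c<2$ is forward invariant, and $z^*$ is stable. Fix such a $c$, and for small $\eps>0$ define on $K_c$
\begin{equation*}
W(\rho,\theta)=V(\rho-\eps\theta,\;\theta).
\end{equation*}
Like $V$, this function vanishes at $z^*$ and is positive elsewhere. With $s=\sin\theta$ and $q=f(\rho-\eps\theta)$, we have
\begin{equation*}
\nabla W=(q,\;s-\eps q),\qquad F=(-vs,\;vq-ms),
\end{equation*}
where $m=\mu_1-v\,(f(\rho)-q)/s$, and $m=\mu_1$ if $\theta=0$. Because $f$ is $C^1$ and $\theta/\sin\theta$ is bounded on $K_c$, we have $m=\mu_1+O(\eps)$ uniformly on $K_c\times I$. By Assumption~\ref{as:f}, $s=q=0$ only at $z^*$. So~\eqref{eq:square} gives, for all small $\eps>0$,
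\begin{equation} \label{eq:strict}
\nabla W(z)\cdot F(z,v)<0\quad\text{on } (K_c\setminus\{z^*\})\times I.
\end{equation}
For any $\eta>0$, the left side is below a negative constant on the compact set $\{z\in K_c: W\ge\eta\}\times I$. Along a solution in $K_c$, therefore, $W$ falls below $\eta$ and stays there. Thus $W\to0$ and $z\to z^*$.
\end{proof}

\smallskip
\begin{remark} {\bf Role of the shear.}
The energy $V$ stops decreasing on the whole line $\theta=0$, which is why~\cite{LLH} needs an invariance principle. The shear tilts the level curves so that the flow crosses them on this line too. We never differentiate $v_1$, and we allow $f'(\rho_0)=0$. One could work with the first-order expansion $V-\eps\theta f(\rho)$ instead, but its positivity would need a separate argument.
\end{remark}

\subsection{Unknown Leader Steering}

A strict inequality survives a small disturbance, so~\eqref{eq:strict} also yields ISS. The deduction is Sontag's standard one~\cite{Sontag}, which we include in full. As usual, $\mathcal K_\infty$ denotes the increasing homeomorphisms of $[0,\infty)$. A continuous function $\beta(r,t)$ is of class $\mathcal{KL}$ if it increases from $0$ in $r$ and decreases to $0$ in $t$.

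Let $P,Q\ge0$ be continuous on a compact set $K\ni z^*$ and vanish exactly at $z^*$. Then
\begin{equation} \label{eq:compare}
a(P)\le Q \text{ on } K\quad\text{for some } a\in\mathcal K_\infty.
\end{equation}
Indeed, take $a(r)=\frac{r}{1+r}\min_K\,[\,Q+\max\{r-P,0\}\,]$. The minimum is continuous, nondecreasing, and unbounded in $r$. It is positive for $r>0$ and at most $Q(z)$ at $r=P(z)$.

\begin{proposition} \label{prop:2}
For every $c\in(0,2)$ there are $\delta>0$, $\beta\in\mathcal{KL}$, and $\gamma\in\mathcal K_\infty$, the same for all admissible $v_1$, with the following property. If $z(0)\in K_c$ and $\|w\|_\infty\le\delta$, the solution of~\eqref{eq:loop} exists for all $t\ge0$ and
\begin{equation} \label{eq:iss}
|z(t)-z^*|\le\beta(|z(0)-z^*|,t)+\gamma(\|w\|_\infty).
\end{equation}
If also $w(t)\to0$, then $z(t)\to z^*$. In particular, this holds under the speed law~\eqref{eq:unknown}, where $|w|=|u_1|$.
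\end{proposition}

\begin{proof}
Let $K=K_{c'}$ with $c<c'<2$. As $\eps\to0$, $W\to V$ uniformly on $K$. So we can fix $\eps$ such that~\eqref{eq:strict} holds on $K$ and $\max_{K_c}W<b:=\min_{\partial K}W$. By~\eqref{eq:compare}, there is $a\in\mathcal K_\infty$ with $\max_{v\in I}\nabla W\cdot F\le-2a(W)$ on $K$. Put $C=\max_K|\nabla W|$, choose $0<\delta<a(b)/C$, and let $\ell=a^{-1}(C\|w\|_\infty)<b$. While $z\in K$,
\begin{equation*}
\dot W\le-2a(W)+a(\ell)\le-a(W)\quad\text{whenever } W\ge\ell.
\end{equation*}
Writing $W(t)$ for $W(z(t))$, we get $W(t)\le\max\{W(\tau),\ell\}$ for $\tau\le t$. Hence $W<b$, so $z$ never reaches $\partial K$ and exists for all time.

If $W(t)>\ell$, then $W(\tau)\ge W(t)$ on $[0,t]$, and integration gives $W(t)+t\,a(W(t))\le W(0)$. Let $\beta_0(\cdot,t)$ be the inverse of $r\mapsto r+t\,a(r)$. Then $\beta_0\in\mathcal{KL}$, and in all cases
\begin{equation*}
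W(t)\le\max\{\beta_0(W(0),t),\;\ell\}.
\end{equation*}
This implies~\eqref{eq:iss}, since by~\eqref{eq:compare} $W$ lies between two $\mathcal K_\infty$ functions of $|z-z^*|$. Restarting the estimate at time $\tau$ gives $\limsup_{t\to\infty} W(t)\le a^{-1}(C\sup_{t\ge\tau}|w(t)|)$, which proves convergence when $w\to0$.
\end{proof}

\smallskip
For periodic controls we apply~\eqref{eq:square} to the linearization, and finish with Demidovich's contraction argument~\cite{PPWN}. A constant $v_1$, the case treated by the proof in~\cite{LLH}, is periodic with every period.

\begin{proposition} \label{prop:3}
Let $f'(\rho_0)>0$. There are $k_u^*>0$ and a neighborhood $B$ of $z^*$ with the following property. If $k_u<k_u^*$ and $u_1,v_1$ are $T$-periodic for some $T>0$, then~\eqref{eq:loop} under the speed law~\eqref{eq:unknown} has exactly one $T$-periodic solution in $B$. This solution is locally exponentially stable.
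\end{proposition}

\begin{proof}
Let $p=f'(\rho_0)$. Use the norm given by the Hessian of $W$ at $z^*$, namely $\|e\|^2=p(e_1-\eps e_2)^2+e_2^2$, with inner product $\langle\cdot,\cdot\rangle$. For $s=e_2$, $q=p(e_1-\eps e_2)$, and $m=\mu_1-\eps vp$,
\begin{align*}
\langle e,y\rangle&=(q,\;s-\eps q)\cdot y,\\
D_zF(z^*,v)\,e&=(-vs,\;vq-ms).
\end{align*}
Fix a small $\eps>0$. By~\eqref{eq:square}, $\langle e,D_zF(z^*,v)e\rangle<0$ for $e\ne0$ and $v\in I$. By continuity and compactness, there are $\lambda,r>0$ such that $\langle e,D_zF(z,v)e\rangle\le-\lambda\|e\|^2$ for all $e$, all $v\in I$, and all $z$ in $B=\{\|z-z^*\|<r\}$. Integrating along a segment, we get for $y,z\in B$
\begin{equation} \label{eq:contract}
\langle z-y,\,F(z,v)-F(y,v)\rangle\le-\lambda\|z-y\|^2.
\end{equation}

Put $k_u^*=\lambda r/\|(0,1)\|$, and let $B_0\subset B$ be the closed ball about $z^*$ of radius $r_0=rk_u/k_u^*$. Then $\|w\|\le\lambda r_0$. By~\eqref{eq:contract} with $y=z^*$, the distance $\|z-z^*\|$ decreases in $B\setminus B_0$, so $B$ and $B_0$ are forward invariant. For two solutions in $B$ the input cancels, and~\eqref{eq:contract} gives
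\begin{equation*}
\|z(t)-y(t)\|\le \exp(-\lambda(t-\tau))\,\|z(\tau)-y(\tau)\|,\quad t\ge\tau.
\end{equation*}
The time-$T$ map is thus a contraction of $B_0$, and its fixed point gives a $T$-periodic solution. The same inequality shows that this solution is unique in $B$ and exponentially stable.
\end{proof}

\section{Examples} \label{sec:examples}
The proofs are now complete. This section explains the points at which our statements are more qualified than those printed in~\cite{LLH}.

\subsection{Critical Points of the Potential}
Every zero $\bar\rho$ of $f$ gives an equilibrium $(\bar\rho,0)$ when $w=0$. The conditions listed in~\cite{LLH} allow $g=x^6(2+\sin(1/x))$ for $x=\rho-\rho_0$ near $0$. The zeros of $f$ then accumulate at $\rho_0$, and $z^*$ is not asymptotically stable.

Conversely, if $\rho_0$ is merely an isolated zero of $f$, the proofs of Props.~\ref{prop:1} and~\ref{prop:2} apply unchanged for small $c$ and $c'$. Our argument therefore gives local asymptotic stability for every potential for which it is true.

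\subsection{Large Initial Errors and Large Inputs}
The ISS property is stated in~\cite{LLH} without restrictions, but it cannot hold globally. The point $(\rho_0,\pi)$ is an equilibrium for $u_1\equiv0$ and has $V=2$, so the range $c<2$ is sharp.

The input must be restricted as well. Take $v_1\equiv v$ and $f(\rho)=\mu_\rho(1-\rho_0^2/\rho^2)$ with $\mu_\rho>0$, as in the simulations of~\cite{LLH}. For small $\eta>0$, let $\theta(t)=-\eta(1-e^{-t})$, solve $\dot\rho=-v\sin\theta$ from $\rho(0)=\rho_0$, and set
\begin{equation*}
u_1=vf(\rho)-\mu_1\sin\theta-\dot\theta.
\end{equation*}
This is a solution under~\eqref{eq:unknown} that starts at $z^*$, and $0\le u_1\le v\mu_\rho+(1+\mu_1)\eta$. Yet $\dot\rho\to v\sin\eta>0$. So whenever $k_u>v\mu_\rho$, the leader can drive the distance to infinity, whatever the gain $\mu_1$.

\subsection{Periodic Orbits}
The proof in~\cite{LLH} infers $f'(\rho_0)>0$ from the minimality of $\rho_0$, but $g=(\rho-\rho_0)^4/\rho$ has $f'(\rho_0)=0$. For this $g$, take $u_1\equiv0$ and $v_1\equiv v$. By Prop.~\ref{prop:1}, the only periodic solution near $z^*$ is $z^*$ itself. It is not exponentially stable: an exponential bound would pass to the linearized flow, whereas $D_zF(z^*,v)$ is singular.

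Periodicity of $v_1$ cannot be omitted either. Let $u_1,v_1$ be continuous, let $u_1$ be $T$-periodic and nowhere zero, and let $z$ be a $T$-periodic solution under~\eqref{eq:unknown}. Comparing~\eqref{eq:loop} at $t$ and $t+T$ gives
\begin{equation*}
\big(v_1(t+T)-v_1(t)\big)\,\big({-\sin\theta(t)},\;f(\rho(t))\big)=0.
\end{equation*}
On an interval where the first factor is nonzero, $z$ would be constant with $F=0$, forcing $u_1=0$. Hence $v_1$ is $T$-periodic.

\section{Extension to the Full Shape Dynamics} \label{sec:full}
In~\cite{LLH}, the reduction to $\alpha_2=\frac{\pi}{2}$ is justified by singular perturbation, which calls for a large gain $\mu_2$. Since Prop.~\ref{prop:2} allows a disturbance in both equations, local stability needs no such condition.

\begin{proposition} \label{prop:4}
For all $\mu_1,\mu_2>0$, the laws~\eqref{eq:u2} and~\eqref{eq:known} make $(\rho_0,-\frac{\pi}{2},\frac{\pi}{2})$ a locally asymptotically stable equilibrium of~\eqref{eq:shape}.
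\end{proposition}

\begin{proof}
The error $\phi=\alpha_2-\frac{\pi}{2}$ obeys $\dot\phi=-\mu_2\sin\phi$, so $|\phi|$ decreases to $0$ if $|\phi(0)|<\pi$. The pair $z$ obeys~\eqref{eq:loop} with $w=v_2\,(\sin\phi,\;(\cos\phi-1)/\rho)$. Fix $c\in(0,2)$. The proof of Prop.~\ref{prop:2} uses the bound on $w$ only while $z$ is in the compact set $K$. There $v_2$ and $1/\rho$ are bounded, so $|w|\le C'|\phi|$ for a constant $C'$. If $z(0)\in K_c$ and $C'|\phi(0)|\le\delta$, we obtain~\eqref{eq:iss} with $C'|\phi(0)|$ in place of $\|w\|_\infty$, which gives stability. Since $w\to0$, we also have $z\to z^*$.
\end{proof}

\section{Conclusion} \label{sec:conclusion}
A shear turns the energy of Li, Liu, and Halder into a strict Lyapunov function on each of its sublevel sets below~$2$. Under the hypotheses stated above, the single identity~\eqref{eq:square} then yields asymptotic stability, small-input ISS, and the periodic response, and a varying leader speed costs no extra work. We have not tried to optimize the thresholds $\delta$ and $k_u^*$. Their sharp values, and their behavior along a chain of followers, are natural subjects for further study.

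\end{document}
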